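# How Much Can Back-off Between Operations Help a Lock-free Data Structure? A Sharp Bound under Random Arbitration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Atalar, Renaud-Goud and Tsigas tune lock-free data structures by inserting delays between operations, leaving the retry loop untouched. We determine how far this method can go. We consider $P$ threads and one retry loop with constant critical work, on a cache line that serves one uniformly chosen request per time slot. The parallel work has mean $pw\to\infty$ and a smooth law, such as geometric, uniform or Poisson, and its length is not known when the delay is decided. For $P\ge pw$, the best throughput of any policy, even a centralized one, is
$$\frac{\kappa+o(1)}{\sqrt{\ln pw}},$$
where $\kappa\approx0.56$ is given by an explicit integral and depends neither on the law nor on the critical work. The bound is matched by running a local rule on $\lceil pw\rceil$ threads: after an operation, wait for a random time plus a time proportional to the number of failed attempts. In contrast, for geometric parallel work of mean $\Theta(P)$, every policy whose delays are $O(P)$ has throughput $O(1/\sqrt P)$.

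## I. Introduction

A lock-free operation typically reads a shared word, prepares a new value, and tries to install it with a Compare-And-Swap (CAS) until it succeeds. Failed attempts occupy the cache line, so a data structure can complete more operations when it is called less often.

Atalar, Renaud-Goud and Tsigas [1] turn this into a tuning method. They estimate the throughput as a function of the *parallel work* that separates two operations of a thread, locate the peak, and lengthen the parallel work to reach it. Their constant back-off, their adaptive back-off and their adaptive memory management all act between operations in this way. Their average-based model predicts a peak throughput that stays constant as the number $P$ of threads grows.

We ask what the best policy of this kind achieves. We keep the uniformly random arbitration of [1], take Read and CAS to cost one slot each, and fix the critical work. A policy may observe the whole execution, but it cannot foresee the length of a parallel section or delay a thread inside the retry loop. We prove the following.

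- **A limit on every policy.** For smooth parallel work of mean $pw\to\infty$, the throughput is at most $(\kappa+o(1))/\sqrt{\ln pw}$, whatever $P$ is (Theorem 1). The constant peak is therefore out of reach. Some assumption on the law is needed, since constant parallel work allows constant throughput.
- **A matching policy.** For any fixed $\kappa'<\kappa$ and $P\to\infty$, a local rule achieves $(1-o(1))P/(pw+P\sqrt{\ln P}/\kappa')$. It needs no estimate of $pw$, and the law of the parallel work may change over time as long as its conditional mean stays at most $pw$ (Theorem 2).
- **The optimum.** For smooth laws and $P,pw\to\infty$, the best throughput is $\min\{P/pw,\ \kappa/\sqrt{\ln pw}\}$ within a factor $2+o(1)$. The factor is $1+o(1)$ if $P\ge pw$ or if the law is geometric (Theorem 3).
- **Long delays are necessary.** For geometric parallel work of mean $\Theta(P)$, delays bounded by $O(P)$ give throughput $O(1/\sqrt P)$ (Theorem 4). This covers the back-offs of [1] when they aim at the average-based peak. In that regime the new rule is better by a factor $\Omega(\sqrt{P/\ln P})$.

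These results are asymptotic and do not conflict with the eight-thread measurements of [1].

Section II discusses related work and Section III sets up the model. Section IV proves the limit, Section V analyzes the policy, and Section VI draws the consequences.

## II. Related Work

Alistarh, Censor-Hillel and Shavit [3] showed that a basic retry loop completes an operation every $O(\sqrt P)$ steps under a uniform stochastic scheduler. The same birthday effect underlies the expansion formula of [1, Theorem 2], and our Lemma 1 is a version of it.

Contention management *inside* an operation has been studied experimentally by Dice, Hendler and Mirsky [4] and analytically by Ben-David and Blelloch [5]. Bender et al. [6] build a CAS register with $O(\log P)$ latency with high probability in a stochastic queue-write model. They also show that rare pile-ups ruin a simpler construction in very long executions. These works change what a thread does during an operation, so they do not address the policies considered here.

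The distinction between controlling new arrivals and controlling retries goes back to Lam and Kleinrock's work on ALOHA [7]. That a rare burst can tip a shared channel into lasting congestion is the theme of Aldous's instability theorem [8], extended to all back-off protocols by Goldberg and Lapinskas [9]. In our closed system a policy can recover from congestion, and the question is what the recovery costs.

We use several classical tools: the Cramér–Lundberg exponent and the associated tilted walk [10, Ch. XII], the covering argument of the maximal ergodic theorem, and the discrete form of a decomposition of the exponential law [11].

***Comparing to Atalar et al.:*** Back-off toward a predicted peak was proposed in [2] and made adaptive in [1]. The general upper bound in those papers is $\min\{1/(rc+cw+cc),\ P/(pw+rc+cw+cc)\}$, where $rc$, $cw$ and $cc$ are the costs of the Read, the critical work and the CAS. It is of constant order when $P\ge pw$. We know of no earlier bound of smaller order that holds for all policies acting between operations.

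## III. Preliminaries

### A. System Settings

Time is divided into slots $1,2,\dots$, and *time $t$* is the end of slot $t$. We set $rc=cc=1$. The critical work $cw\ge0$ is a fixed integer, on which implicit constants may depend.

In each slot, the threads whose parallel section ends first *arrive* in the retry loop, each with a pending Read. Then one pending request, if there is any, is chosen uniformly at random and *served*. Reads are arbitrated like CAS's.

A Read or a failed CAS served in slot $t$ returns the current value. The thread does its critical work, and its CAS is pending from slot $t+cw+1$. That CAS succeeds if and only if no success has occurred since the thread was last served.

A successful thread leaves the loop and *waits* until it is *released*. A thread released at time $t$ runs a parallel section and arrives in slot $t+X$. Unless stated otherwise, the lengths $X\ge1$ are independent, with law $p(a)=\mathbb P(X=a)$ and finite mean $pw$. All threads are waiting at time 0.

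A **policy** decides at each time which waiting threads to release. It may use random bits and everything that has happened, but not the lengths of unfinished or future parallel sections. It is *committed* if it fixes each waiting time when the wait begins, from the history of the retry loop and its random bits. For a committed policy only the sum of the wait and the parallel section matters, so they may be run in either order. The three mechanisms of [1] are of this kind.

Let $S_t$ be the number of successes up to time $t$. The **throughput** $T$ is the long-run value of $\mathbb E S_t/t$. Our upper bounds hold for the limit superior and our lower bounds for the limit inferior.

Put $V(X)=\sum_{a\ge0}|p(a+1)-p(a)|$, which is $2\max_a p(a)$ for a unimodal law. A family of laws with $pw\to\infty$ is **smooth** if
$$V(X)\le(\ln pw)^{-6}\quad\text{and}\quad \mathbb P(X<pw/\ln pw)\to0 .$$
Examples are the geometric law (the slotted exponential), the uniform law on $\{1,\dots,m\}$, and one plus a Poisson variable.

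### B. Execution Description

Let $n_t$ be the number of threads in the loop during slot $t$, and $y_t\in\{n_t-1,n_t\}$ the number at its end. Slot $t$ is *busy* if $n_t>0$. A *success period* starts just after a success and ends with the next one.

A thread in the loop is *fresh* if it has been served since the last success. A slot is a success exactly when it serves a fresh thread. Let $h_t$ be the probability of this, given the past and the arrivals of slot $t$. We realize the execution with independent uniform variables $U_t\in(0,1)$, so that slot $t$ is a success if and only if $U_t\le h_t$. Put $d=3cw+2$.

**Lemma 1.**
(a) *If slots $s+1,\dots,s+j$ are busy and the first $j-1$ contain no success, then $h_{s+j}\ge(j-d)/n_{s+j}$. In particular $j\le n_{s+j}+d$.*
(b) *If the last success before slot $t$ is in slot $t-j$ (take $j=t$ if there is none) and $n_t>cw$, then $h_t\le j/(n_t-cw)$.*

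*Proof.* (a) Assume $j>d$. Any $cw+1$ consecutive busy slots serve a request. So some thread is fresh and pending from slot $s+2cw+2$ on, and every slot from there to $s+j$ serves a request. The $j-d$ slots from $s+2cw+2$ to $s+j-cw-1$ serve distinct threads, since a second service would be a success. All these threads are fresh and pending in slot $s+j$.

(b) Fewer than $j$ threads are fresh, and at most $cw$ are in their critical work. ∎

**Lemma 2.** *Let $s$ be a stopping time and $M\ge2cw+1$. Let $D(u)$ count the successes in slots $t\in(s,s+u]$ with $n_t\ge M$. Then*
$$D(u)\le u/\sqrt M+1+B(u),\qquad B(u)=\#\{1\le i\le u:\ U_{s+i}\le2/\sqrt M\}.$$
*Hence $\mathbb E D(u)\le3u/\sqrt M+1$. Moreover, with probability at least $1-2^{1-x}$, we have $D(u)\le4u/\sqrt M+x$ for all $u$.*

*Proof.* At most $u/\sqrt M+1$ of these successes come more than $\sqrt M$ slots after the previous success. The others have $h_t\le2/\sqrt M$ by Lemma 1(b). The last claim is the maximal inequality for the supermartingale $2^{B(u)-3u/\sqrt M}$. ∎

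### C. Our Approach

Let $R$ satisfy $\mathbb P(R>v)=e^{-v^2/2}$ for $v\ge0$, and let $A_x$ be Poisson with random mean $\sqrt x\,R$. Then $\mathbb E A_x=\sqrt{\pi x/2}$. For $0<x<2/\pi$, convexity gives a unique $\theta(x)>0$ with
$$\mathbb E\,e^{\theta(x)(A_x-1)}=1 .$$
The expectation is below 1 for smaller positive exponents and above 1 for larger ones. Define
$$I=\int_0^{2/\pi}\theta(x)\,dx,\qquad \kappa=\sqrt{2I/3}.$$

To evaluate $I$, let $\psi=\phi/\Phi$ be the ratio of the standard normal density to its distribution function. Since $\mathbb E e^{uR}=1+u/\psi(u)$, the graph of $\theta$ is
$$x=\psi(u)^2,\qquad \theta=\ln(1+u/\psi(u)),\qquad u>0 .$$
So $\theta$ is continuous and decreasing, and tends to 0 at $2/\pi$. Integrating by parts with $\psi'=-\psi(u+\psi)$ gives
$$I=\int_0^\infty\psi(u)^2\Big(u+\frac1{u+\psi(u)}\Big)\,du<\infty .$$
Numerically, $I\approx0.47$ and $\kappa\approx0.56$.

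The following picture guides the proofs. Suppose threads arrive at a small rate $\lambda$. With $x/\lambda^2$ threads in the loop, a success period brings about $A_x$ arrivals and one departure. The loop therefore tends to shrink while $x<2/\pi$, and it climbs past that point with probability about $e^{-I/\lambda^2}$.

After such a climb, the loop absorbs the $pw^{1+o(1)}$ threads that have already been released. They need $pw^{3/2+o(1)}$ slots to leave. The rate $\lambda$ is sustainable when $e^{-I/\lambda^2}pw^{3/2}$ is small, that is, when $\lambda<\kappa/\sqrt{\ln pw}$.

Throughout, we write $N=\lceil\lambda^{-5}\rceil$ and $H=\lceil\lambda^{-11}\rceil$.

## IV. A Limit on Every Policy

### A. Probability of a Climb

**Lemma 3.** *For every $\varepsilon>0$ there is an integer $C$ such that the following holds for small $\lambda$. Let $s$ be a stopping time. Let $s'$ be the first time $t\ge s$ at which $y_t\ge4N$, or $t=s+H$, or $CN$ successes have occurred since $s$. Suppose that each slot in $(s,s']$ has an arrival with conditional probability at least $\lambda$. Then, given the past at time $s$,*
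$$\mathbb P(y_{s'}\ge4N)\ge e^{-(I+\varepsilon)/\lambda^2}.$$

*Proof.* What happens after $s'$ is irrelevant, so by supplying extra threads we may assume the hypothesis for all later slots. We can then *mark* slots independently with probability $\lambda$, independently of the $U_t$, so that every marked slot has an arrival.

Consider a success period that starts at time $t$ with $y_t\ge m>cw$. By Lemma 1(b), it lasts at least
$$L_m=\min\{j\ge1:\ U_{t+j}\le j/(m-cw)\}$$
slots. Let $Y_m$ be the number of marks in its first $L_m$ slots. Then $Y_m$ is independent of the past, and the period increases $y$ by at least $Y_m-1$. We use two facts.

1. There is $c\in(0,1)$ such that $\mathbb P(Y_m\ge2)\ge c\lambda^2m$ for $m_0:=2cw+16\le m\le\lambda^{-2}$. Indeed, a union bound gives $\mathbb P(L_m>\lfloor\sqrt m/2\rfloor)\ge1/2$, and that many slots contain two marks with probability $\Omega(\lambda^2m)$.
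2. For fixed $x>0$, $Y_{\lfloor x/\lambda^2\rfloor}$ converges in law to $A_x$ as $\lambda\to0$, because $L_m/\sqrt m$ converges in law to $R$.

Choose $0<x_1<\dots<x_r<2/\pi$, $x_{r+1}=1$ and $\theta_i>\theta(x_i)$ such that
$$x_1\ln\frac{e}{cx_1}+\sum_{i=1}^r\theta_i(x_{i+1}-x_i)<I+\varepsilon/2. \tag{1}$$
This is possible because $\theta$ tends to 0 at $2/\pi$. Put $M_i=\lfloor x_i/\lambda^2\rfloor$. We build the climb in three stages.

*Up to $M_1$.* With probability $\lambda^{2m_0+2}$, the first $2m_0+2$ slots are marked. Two consecutive slots cannot both be successes, so the first success after these slots leaves $y\ge m_0$. By fact 1, the next $M_1-m_0$ periods bring $y$ to at least $M_1$ with probability at least
$$\prod_{m=1}^{M_1}c\lambda^2m\ge(c\lambda^2M_1/e)^{M_1}.$$

*From $M_i$ to $M_{i+1}$.* Obtain a bounded variable $Y$ from $A_{x_i}$ by moving to 0 its far tail and a small fraction of every other atom. We do this so that $\mathbb E e^{\theta_i(Y-1)}>1$ still holds. By fact 2, $Y_{M_i}$ stochastically dominates $Y$ for small $\lambda$. So $y-M_i$, observed at successes, dominates a random walk with steps $Y-1$ for as long as that walk is nonnegative.

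Since $\mathbb EY<1$, some $\vartheta\in(0,\theta_i)$ satisfies $\mathbb E e^{\vartheta(Y-1)}=1$. Tilt the step law by $e^{\vartheta(Y-1)}$. The tilted walk has a positive mean step $2\mu$, so with a fixed positive probability it is at least $\mu\ell$ after $\ell$ steps, for all $\ell$. It then reaches $M_{i+1}-M_i$ in $O(\lambda^{-2})$ steps, with bounded overshoot. Undoing the tilt, the original walk does this while staying nonnegative with probability $\Omega(e^{-\theta_i(M_{i+1}-M_i)})$.

*From $M_{r+1}$ to $4N$.* Since $\mathbb EA_1>1$, the same construction gives a bounded $Y$ with $\mathbb EY>1$. No tilt is needed, and $4N$ is reached within $O(N)$ periods with probability $\Omega(1)$.

By (1), all stages succeed with probability at least $e^{-(I+\varepsilon)/\lambda^2}$. They use fewer than $CN$ successes for a suitable $C$. By Lemma 1(a), each period lasts at most $4N+d+1$ slots until $y$ reaches $4N$. The total time is $O(N^2)<H$. ∎

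### B. From a Climb to a Jam

A policy may vary the arrival rate, or leave gaps in which a jam could dissolve. We now isolate the times at which it is too late for either.

Let $\Lambda\to\infty$ be an integer parameter, and assume
$$\mathbb P(X<\Lambda)\to0,\qquad V(X)\le(\ln\Lambda)^{-6}. \tag{2}$$
Fix $\varepsilon\in(0,1/4)$ and set
$$\lambda^2=\frac{2(I+2\varepsilon)}{3\ln\Lambda},\qquad q=e^{-(I+\varepsilon)/\lambda^2},\qquad J=\frac{\lambda^2\Lambda}4,\qquad \tau=\Big\lfloor \frac{J^{3/2}}{16}\Big\rfloor .$$
Then $q\tau=\Lambda^{\Omega(1)}$, while $N$ and $H$ are polylogarithmic in $\Lambda$.

At time $t$, a thread in its parallel section has *age* $a$ if it was released at time $t+1-a$. It arrives in the next slot with probability $\rho(a)=p(a)/\mathbb P(X\ge a)$, independently of the other threads.

Call $a$ *regular* if $p(a')\ge(1-\varepsilon)p(a)>0$ for all $a'\in[a,a+H]$. For such $a$ and $a'$,
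$$\rho(a')\ge(1-\varepsilon)\rho(a),\qquad \rho(a)\le2/H. \tag{3}$$
An irregular $a$ satisfies $\varepsilon p(a)\le\sum_{a\le i<a+H}|p(i+1)-p(i)|$. Summing over $a$ gives
$$\mathbb P(X\text{ is irregular})\le HV(X)/\varepsilon=O(\lambda). \tag{4}$$

Let $\mu_t(u)$ be the conditional expectation, given the past at time $t$, of the number of parallel sections in progress at $t$ that end by slot $t+u$. We say that time $t$ is:

- *hot* if the sum of $\rho(a)$ over the threads of regular age is at least $(1+3\varepsilon)\lambda$;
- *fed* if $\mu_t(u)\ge\lambda^2u$ for all $1\le u\le\Lambda$;
- *exposed* if it is hot and fed, and $y_t<N$.

**Lemma 4.** *For large $\Lambda$, given any past in which time $s$ is exposed, with probability at least $q/2$ we have $y_t\ge N$ for all $t\in[s+H,s+\tau]$.*

*Proof.* Let $s'$ be as in Lemma 3. At any time in $[s,s')$, fewer than $(C+4)N$ threads have arrived since $s$. By (3), the arrival probabilities of the remaining threads sum to at least
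$$(1-\varepsilon)\big((1+3\varepsilon)\lambda-2(C+4)N/H\big)\ge(1+\varepsilon)\lambda .$$
The next slot thus has an arrival with probability at least $1-e^{-(1+\varepsilon)\lambda}\ge\lambda$, whatever the policy does. Lemma 3 gives $y_{s'}\ge4N$ with probability at least $q$.

Put $u_0=N^{3/2}/4$. Each of the following fails with probability $o(q)$.

1. For all $u\in[u_0,\Lambda]$, there are at least $\lambda^2u/2$ arrivals in $(s,s+u]$. The sections in progress at $s$ end independently and $s$ is fed, so Chernoff's bound gives failure probability at most $\sum_{u\ge u_0}e^{-\lambda^2u/8}$.
2. For all $u$, at most $4u/\sqrt N+N$ successes in $(s,s+u]$ have $n_t\ge N$. This is Lemma 2 with $M=x=N$.
3. Fewer than $J/2$ successes in $(s+\Lambda,s+\Lambda+\tau]$ have $n_t\ge J/2$. This is Lemma 2 with $M=J/2$ and $x=J/8$.

So with probability at least $q/2$, all three hold and $y_{s'}\ge4N$. On this event we show by induction that $y_t\ge N$ for $s'\le t\le s+\Lambda$.

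Let $u=t-s$. By the induction hypothesis and item 2, there are at most $4u/\sqrt N+N$ successes in $(s',t]$. If $u\le u_0$, this leaves $y_t\ge2N$. If $u>u_0$, item 1 gives
$$y_t\ge\lambda^2u/2-CN-4u/\sqrt N-N\ge\lambda^2u/4\ge N,$$
because $1/\sqrt N\le\lambda^{5/2}$ and $\lambda^2u_0\ge N\lambda^{-1/2}/4$.

In particular $y_{s+\Lambda}\ge J$. By item 3, $y$ stays above $J/2\ge N$ for $\tau$ more slots. ∎

### C. Throughput

**Theorem 1.** *Under (2), uniformly over $P$ and over all policies,*
$$T\le\frac{\kappa+o(1)}{\sqrt{\ln\Lambda}} .$$
*In particular, $T\le(\kappa+o(1))/\sqrt{\ln pw}$ for smooth parallel work.*

*Proof.* We count the successes up to time $t$. By Lemma 2, those that occur with at least $N$ threads in the loop number at most $3t/\sqrt N+1$ in expectation.

Match each other success, occurring with $k<N$ threads in the loop, to the arrival that last raised the size of the loop to $k$. (Order simultaneous arrivals arbitrarily.) This matching is injective. A slot $s+1$ contains at most $N$ matched arrivals, and none unless $y_s<N$. Every matched arrival, in slot $s+1$ after a parallel section of length $X$, belongs to at least one of four classes.

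*(i) $X$ is irregular or less than $\Lambda$.* There are at most $S_t+P$ releases. By (2) and (4), each draws such a length with conditional probability $o(1)$. This class has expected size $o(1)(\mathbb ES_t+P)$.

*(ii) $X$ is regular and $s$ is not hot.* By definition, this class has expected size at most $(1+3\varepsilon)\lambda t$.

*(iii) $X\ge\Lambda$ and $s$ is not fed.* Let $s_1$ be the first time that is not fed, and let $u_1\le\Lambda$ be the least $u$ with $\mu_{s_1}(u)<\lambda^2u$. Let $s_2$ be the first time from $s_1+u_1$ on that is not fed, and continue in this way.

The intervals $(s_i,s_i+u_i]$ are disjoint and cover the class. An arrival in such an interval with $X\ge\Lambda$ was released by time $s_i$, and $u_i$ is known at time $s_i$. So the class has expected size at most
$$\mathbb E\sum_{s_i<t}\mu_{s_i}(u_i)\le\lambda^2(t+\Lambda).$$

*(iv) $s$ is exposed.* Call an exposed time *fatal* if the event of Lemma 4 occurs. A fatal time $s$ excludes all exposed times in $[s+H,s+\tau]$, so any $\tau$ consecutive times include at most $H$ fatal ones. By Lemma 4, the expected number of exposed times before $t$ is at most $(2H/q)(t/\tau+1)$. Each accounts for at most $N$ matched arrivals.

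Adding these bounds, dividing by $t$ and letting $t\to\infty$, we get
$$(1-o(1))\,T\le\frac3{\sqrt N}+(1+3\varepsilon)\lambda+\lambda^2+\frac{2NH}{q\tau}=(1+3\varepsilon+o(1))\lambda .$$
Since $\varepsilon$ is arbitrary, the first claim follows. For the second, take $\Lambda=\lfloor pw/\ln pw\rfloor$. ∎

## V. Deferred Back-off

### A. Process

Fix $0<\kappa'<\kappa$, and set
$$\lambda=\kappa'/\sqrt{\ln P},\qquad g=P/\lambda,\qquad b=2(cw+1)P .$$

> **Deferred back-off.** After an operation with $k$ failed CAS's, wait $bk+G$ slots, where $G\ge1$ is an independent geometric variable of mean $g$. At time 0, use $k=0$.

The term $G$ limits the arrival rate. The term $bk$ costs little in normal operation, and it keeps the threads that leave a jam away long enough for the jam to drain.

In this section the environment may be dynamic. The length of each parallel section is drawn when the preceding wait begins, from any law of mean at most $pw$. That law may depend on the thread and on the history of the retry loop.

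The policy is committed, so we may run $G$ last, as one coin flip per slot. This gives the following property.

**(A)** Given the past, the number of arrivals in a slot is stochastically at most $\mathrm{Bin}(P,\lambda/P)$.

We may therefore bound the arrivals by i.i.d. variables with this law, independent of the $U_t$.

### B. Long Busy Periods

If $y_s=0$, let $\beta_s$ be the number of busy slots between $s$ and the next time at which $y=0$. It is 0 if slot $s+1$ has no arrival.

**Lemma 5.** *Assume (A). For every $\varepsilon>0$ and small $\lambda$, given any past with $y_s=0$,*
$$\mathbb P(\beta_s>N)\le e^{-(I-\varepsilon)/\lambda^2}.$$

*Proof.* Fix $0<x<2/\pi$ and $1<z<e^{\theta(x)}$, and put $M=x/\lambda^2$. From a stopping time $t$ with $0<y_t\le M$, run the execution until a slot has $n>M$ or ends with $y=0$. Cut this run into pieces after each success.

By Lemma 1(a), a piece that starts at time $t'$ lasts at most
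$$L=\min\{j\ge1:\ U_{t'+j}\le(j-d)/M\}\le M+d+1$$
slots. For $j\ge d$,
$$\mathbb P(L>j)\le e^{-(j-d)^2/(2M)}, \tag{5}$$
so $L$ is stochastically at most $d+1+\sqrt M R$. Given the past, the number $a$ of arrivals in the piece thus satisfies
$$\mathbb Ez^{a}\le\mathbb Ee^{\lambda(z-1)L}\le e^{\lambda(z-1)(d+1)}\,\mathbb Ez^{A_x}\le\gamma z$$
for a fixed $\gamma<1$ and small $\lambda$.

Let $W_\ell$ be the sum of $a-1$ over the first $\ell$ pieces. Then $z^{W_\ell}\gamma^{-\ell}$, stopped at the end of the run, is a supermartingale. This has two consequences.

1. The run ends with $n>M$ with probability at most $z^{-(M-y_t-1)}$, since this requires $y_t+W_\ell+1>M$ for some $\ell$.
2. The run continues beyond $N-1$ slots with probability $e^{-\Omega(\lambda^{-3})}$. Indeed, it would complete $\ell=\lfloor(N-1)/(M+d+1)\rfloor$ pieces with $W_\ell>-M$, which has probability at most $\gamma^\ell z^M$.

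Choose $0=x_0<x_1<\dots<x_r<2/\pi$ and $1<z_i<e^{\theta(x_i)}$ with
$$\sum_{i=1}^r(x_i-x_{i-1})\ln z_i>I-\varepsilon/2 .$$
Put $M_i=x_i/\lambda^2$ and $\Delta=\lceil\lambda^{-2}/\sqrt{\ln(1/\lambda)}\rceil$. The probability that one of the $N$ slots after $s$ has $\Delta$ or more arrivals is at most $N\lambda^\Delta=e^{-\omega(\lambda^{-2})}$. By item 2, the probability that $\beta_s>N$ while $n\le M_r$ in all these slots is also $e^{-\omega(\lambda^{-2})}$.

In the remaining case, the loop passes $M_0,\dots,M_r$ in turn without emptying, and it first passes $M_{i-1}$ with at most $M_{i-1}+\Delta$ threads. Applying item 1 at these successive times bounds the probability by
$$\prod_{i=1}^r z_i^{-(M_i-M_{i-1}-\Delta-1)}\le e^{-(I-\varepsilon/2-o(1))/\lambda^2}. \qquad ∎$$

### C. Recovery from a Jam

**Lemma 6.** *Let $w=\lceil P^{3/2}\ln^2P\rceil$. Under deferred back-off and for large $P$, the expected time until the loop is empty is at most $2w$, given any past.*

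*Proof.* It suffices to show that the next $w$ slots, which we call the *window*, are all busy with probability at most $1/2$. We first bound the failures of a single operation, and then count the requests served in the window.

*Failures of one operation.* The *incumbents* of a success period are the threads that are in the loop at its start and pending in its first slot. Let $m$ be their number. We claim that an incumbent wins the period with probability at least $1/2$ once $m$ is at least some constant $m_1$.

Let $j=\lceil m^{3/5}\rceil$. The first $j$ slots have at most $j$ arrivals in expectation. By Markov's inequality and (5) with $M=2m+cw$, the period lasts more than $j$ slots with probability at most
$$j/m+e^{-(j-d)^2/(4m+2cw)}.$$
A thread must be served twice in order to win, and at least $m-cw$ requests are pending throughout the period. So a non-incumbent wins within $j$ slots with probability at most $(cw+j)\,j^2/(m-cw)^2$. Both bounds tend to 0 as $m\to\infty$, which proves the claim.

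Call a period *large* if $m\ge m_1$. Its incumbents are exchangeable, so each wins with probability at least $1/(2m)$. By (5) with $M=P$, its expected length is at most $2\sqrt P$, so each incumbent is served with probability at most $2\sqrt P/m$. Given that it is served, an incumbent therefore wins with probability at least $1/(4\sqrt P)$.

Call a failed CAS *major* if it is made by an incumbent of a large period that follows a success in the window. A thread fails at most once per period. Hence an operation has more than $k^*=\lceil12\sqrt P\ln P\rceil$ major failures with probability at most
$$\big(1-1/(4\sqrt P)\big)^{k^*}\le P^{-3}.$$

Let $Z\le P+w$ be the number of operations that meet the window. By (A) and Markov's inequality, $Z\le P+4\lambda w$ with probability at least $3/4$. So with probability at least $1/2$, this bound holds and none of these operations has more than $k^*$ major failures.

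*Counting requests.* On that event, the requests served in the window are bounded as follows.

- There are at most $2Z$ Reads and successful CAS's.
- There are at most $P$ failures before the first success. Each later period has at most $m_1+cw$ failures that are not major, because a thread cannot fail in the period in which it arrives. There are at most $Z$ such periods.
- For each thread, the last operation that meets the window has at most $k^*$ major failures.
- Each earlier operation of that thread is followed by its whole wait inside the window. These operations therefore have at most $w/b$ failures in total.

The number of requests served is thus at most
$$(m_1+cw+2)Z+P+Pk^*+\frac{Pw}{b}=\frac{w}{2(cw+1)}+o(w).$$
A window of busy slots would serve at least $\lfloor w/(cw+1)\rfloor$ requests. So some slot of the window is not busy. ∎

### D. Throughput

**Theorem 2.** *Fix $0<\kappa'<\kappa$ and let $P\to\infty$. In every dynamic environment as above, deferred back-off achieves*
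$$T\ge(1-o(1))\,\frac{P}{pw+g},\qquad g=\frac{P\sqrt{\ln P}}{\kappa'} .$$
*If the parallel work is geometric with known mean $pw$, a variant achieves $T\ge(1-o(1))P/\max\{pw,g\}$. The $o(1)$ terms do not depend on the parallel work.*

*Proof.* Let $y_s=0$ and $C_0=5(5+d)$. By (A), $\mathbb P(\beta_s>0)\le\lambda$. By Lemma 1(a), $\beta_s>C_0$ requires at least six arrivals in $C_0$ slots, which has probability at most $(C_0\lambda)^6$.

Choose $\varepsilon>0$ with $(I-\varepsilon)/\kappa'^2>3/2$. Lemmas 5 and 6 give, conditionally on the past,
$$\mathbb E\beta_s\le C_0\lambda+N(C_0\lambda)^6+2w\,P^{-(I-\varepsilon)/\kappa'^2}=O(\lambda).$$
So the number $Q_t$ of busy slots up to time $t$ satisfies $\mathbb EQ_t=O(\lambda t)$.

We now account for the $Pt$ slots that the threads spend up to time $t$. At most $PQ_t$ are spent in the loop. There are at most $Q_t$ failures, so the terms $bk$ take at most $bQ_t$. At most $P+S_t$ pairs $(X,G)$ are started, each with conditional mean sum at most $pw+g$. Hence
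$$Pt\le(P+b)\,\mathbb EQ_t+(P+\mathbb ES_t)(pw+g).$$
Since $b=O(P)$, this gives $T\ge(1-O(\lambda))P/(pw+g)$.

For geometric $X$, replace $G$ by 0 with probability $\min\{1,pw/g\}$. Multiplying generating functions shows that the sum of $X$ and this delay is geometric with mean $\max\{pw,g\}$. We run that sum last, as one coin flip per slot. Then (A) still holds, and the same proof applies with $\max\{pw,g\}$ in place of $pw+g$. ∎

## VI. Applications

### A. Optimal Throughput

Let $T^*$ be the supremum of the throughput over all policies, and put
$$T_0=\min\Big\{\frac P{pw},\ \frac{\kappa}{\sqrt{\ln pw}}\Big\}.$$

**Theorem 3.** *Let $P,pw\to\infty$, with smooth parallel work. Then*
$$(1/2-o(1))\,T_0\le T^*\le(1+o(1))\,T_0 .$$
*If $P\ge pw$, or if the parallel work is geometric, then $T^*=(1+o(1))\,T_0$.*

*Proof.* The elementary renewal theorem, applied to the parallel sections of each thread, gives $T^*\le P/pw$. Theorem 1 gives the other upper bound.

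For the lower bounds, run deferred back-off on $P'=\min\{P,\lceil pw\rceil\}$ threads. Theorem 2 gives
$$\frac1T\le(1+o(1))\Big(\frac{pw}{P'}+\frac{\sqrt{\ln pw}}{\kappa'}\Big).$$
If $P<pw$, the first term is $pw/P$. If $P\ge pw$, it is at most 1 and hence negligible. For geometric parallel work, the sum becomes a maximum. Letting $\kappa'$ tend to $\kappa$ proves all the claims. ∎

The other $P-P'$ threads need not starve. A centralized policy can give the place of each successful thread, together with its delay, to the thread that has been unused the longest. This does not change the throughput.

If instead every operation must be followed by a long wait, the local rule is asymptotically optimal with all $P$ threads taking part.

**Corollary 1.** *Let $P\to\infty$, $pw\le P$ and $V(X)\le(\ln P)^{-6}$. Among committed policies in which every wait lasts at least $P$ slots, the best throughput is $(\kappa+o(1))/\sqrt{\ln P}$.*

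*Proof.* Count $P$ slots of each wait as parallel work. The law of $X+P$ satisfies (2) with $\Lambda=P$, and its mean is at most $2P=o(g)$. Apply Theorems 1 and 2. ∎

Smoothness cannot simply be dropped from Theorem 3. If $X$ is constant and $P\ge pw$, releasing one thread every $cw+2$ slots avoids all conflicts and gives $T=1/(cw+2)$.

### B. Back-off Toward a Predicted Peak

In the average-based model of [1, Section IV], the system is uncontended until the mean number of threads in the loop reaches a positive constant. The predicted peak throughput is therefore $\Theta(1)$, and it is reached with parallel work $O(P)$. A back-off that fills the gap to this peak never waits more than $O(P)$ slots, however it estimates $pw$. This bound on the waits is already enough to lose a polynomial factor.

**Theorem 4.** *Fix an integer $K\ge1$. Let the parallel work be geometric with $P/K\le pw\le KP$. Every policy whose waits last at most $KP$ slots has $T=O(1/\sqrt P)$, where the constant may depend on $K$.*

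*Proof.* Let $\ell=\lceil P^{5/4}\rceil$. We show that a jam is far more likely to form than to dissolve.

*A jam persists.* Suppose $y_s\ge P/4$ at a stopping time $s$. In Lemma 2 with $M=P/8$, the binomial $B(\ell)$ has mean $O(P^{3/4})$. It therefore exceeds $P/16$ with probability $e^{-\Omega(P\ln P)}$. Otherwise, $y$ stays above $P/8$ for $\ell$ slots, and these slots contain fewer than $P/8$ successes.

Every thread outside the loop at time $s$ has been released by time $s+KP$. The probability that $P/2$ or more of them have not arrived by time $s+\ell/2$ is at most
$$2^P(1-1/pw)^{(\ell/2-KP-1)P/2}=e^{-\Omega(P^{5/4})}.$$
So, except with probability $\delta=e^{-\Omega(P\ln P)}$, we have $y\ge P/8$ on $[s,s+\ell]$ and $y\ge P/4$ on $[s+\ell/2,s+\ell]$.

*A jam forms.* Suppose $y_s<P/4$, and consider the more than $3P/4$ threads outside the loop. With probability at least $(1-1/pw)^{KP^2}=e^{-O(P)}$, none of them arrives in the next $KP$ slots. They are then all in their parallel sections. With probability $e^{-O(P)}$, they all arrive in the following $\lfloor P/4\rfloor$ slots, which leaves $y\ge P/2$. By the first part, $y_{s+\ell}\ge P/4$ with probability at least $\alpha=e^{-O(P)}$.

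Let $\pi_i=\mathbb P(y_{i\ell}<P/4)$. We have shown that $\pi_{i+1}\le(1-\alpha)\pi_i+\delta$, so $\limsup\pi_i\le\delta/\alpha$. The long-run expected fraction of slots with $n_t<P/8$ is at most $\delta/\alpha+\delta=e^{-\Omega(P\ln P)}$. By Lemma 2, the other slots contribute $O(1/\sqrt P)$ to the throughput. ∎

## VII. Conclusion

Under random arbitration, with constant critical work, smooth parallel work and $P\ge pw$, back-off between operations can reach a throughput of $(\kappa+o(1))/\sqrt{\ln pw}$ and no more. The obstacle is that released threads cannot be recalled once a jam starts. With a suitable number of participating threads, the failure count of the last operation is asymptotically as useful as complete knowledge of the past.

The bound does not apply to threads that wait inside the retry loop, or that read a clock after the parallel section and compensate for its length. Three questions remain open: the exact constant for general smooth laws when $P$ is of order $pw/\sqrt{\ln pw}$, the optimum when the parallel work varies by only a few slots, and the optimum under first-come, first-served arbitration.
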